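# A Short Proof of the Sung–Yuen Bound for (1+1) Evolutionary Algorithms with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A (1+1) evolutionary algorithm (EA) can save fitness evaluations by remembering the offspring it has rejected since its last improvement. Sung and Yuen bounded the factor by which this reduces the expected runtime. Their bound assumes that only strict improvements are accepted, that the neighborhood is spatially invariant, and that the function is unimodal with respect to the genetic operator. This paper gives a shorter proof, with the same hypotheses and the same constant. Each evaluation is charged to the last occurrence of the offspring before the next improvement, instead of the first. The theorem then follows from an estimate for a single iteration, with no formula for the expected time between improvements and no minimization over sets of improving neighbors. If the operator can return the parent, the proof applies when the parent is counted as a neighbor, and also when it is instead stored in memory in advance. An example shows that the bound can fail if both are done at once.

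**Keywords**

(1+1) EA, randomized local search, memory, expected runtime, last occurrence.

## 1 Introduction

Randomized search algorithms often generate the same point many times. When fitness evaluation is expensive, it is natural to keep a record of earlier points, as in tabu search (Glover and Laguna, 1997) and the nonrevisiting genetic algorithm (Yuen and Chow, 2009). Classical runtime analyses of the (1+1) EA charge for every offspring (e.g., Droste et al., 2002). Carvalho Pinto and Doerr (2018) studied how such analyses change when copies of the parent are not evaluated.

Sung and Yuen (2011) analyzed a memory that is cleared at every improvement. Their main general result (Theorem 14 of their paper) bounds the ratio of the expected runtimes with and without memory on unimodal functions. It holds for every (1+1) EA with strict replacement and a spatially invariant neighborhood. For randomized local search (RLS), it says that the saving is less than one half (their Theorem 9). Their proof, the only earlier one we know of, computes each algorithm's expected cost of an improvement in terms of the set of improving neighbors. It then minimizes the ratio of the two costs over all such sets by an exchange argument.

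In this paper, we remove both steps by counting distinct offspring at their last occurrences. Counting by last visits is a classical device for the range of a random walk, where it is used to prove the Kesten–Spitzer–Whitman theorem (see Spitzer, 1964; Durrett, 2019). From Sung and Yuen we keep two elementary ideas: the memory merely discards repeated offspring, and one should ask which of two neighbors is drawn first. Our contribution is to combine these into a bound that holds in every iteration, whatever the past. No earlier theorem is used in the proof.

Section 2 gives the algorithms and definitions. Section 3 proves the theorem. Section 4 compares the two proofs and examines the role of the parent, and Section 5 concludes.

## 2 Algorithms and Basic Definitions

We maximize a fitness function $f:\{0,1\}^n\to\mathbb{R}$, where $n\ge 1$. A genetic operator $\phi$ draws a random offspring from a point $x$, with a distribution that depends only on $x$. The points that it draws with positive probability are the *neighbors* of $x$, and these probabilities are their *masses*. The next two definitions are those of Sung and Yuen (2011).

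DEFINITION 1: *A local maximum of $f$ with respect to $\phi$ is a point with no strictly fitter neighbor. If there is exactly one such point, $f$ is called unimodal with respect to $\phi$.*

DEFINITION 2: *The neighborhood is spatially invariant if there are numbers $p_1\ge\dots\ge p_N>0$ such that every point has exactly $N$ neighbors, with these masses in some order.*

The memoryless algorithm $\Phi_0$ and its memory-assisted version $\Phi_{\mathrm m}$ are as follows.

**The Algorithm $\Phi_0$**

1. Choose $x$ uniformly from $\{0,1\}^n$.
2. Draw $y$ from $x$ using $\phi$, and evaluate $f(y)$.
3. If $f(y)>f(x)$, let $x:=y$.
4. Go to step 2.

**The Algorithm $\Phi_{\mathrm m}$**

1. Choose $x$ uniformly from $\{0,1\}^n$, and reset the memory $\mathcal S$.
2. Draw $y$ from $x$ using $\phi$ until $y\notin\mathcal S$. Evaluate $f(y)$ and add $y$ to $\mathcal S$.
3. If $f(y)>f(x)$, let $x:=y$ and reset $\mathcal S$.
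4. Go to step 2.

Their runtimes $T_0$ and $T_{\mathrm m}$ are the numbers of evaluations made in step 2 until $x$ is optimal.

Some operators, such as standard mutation, can return the parent itself. We allow either of two conventions.

- **(A)** The parent is treated like any other point. It is a neighbor if $\phi$ can return it, and a reset sets $\mathcal S:=\emptyset$.
- **(B)** The parent is stored in advance and is not counted as a neighbor. A reset sets $\mathcal S:=\{x\}$. Definition 2 refers to the remaining neighbors, whose masses may sum to less than one.

Convention (A) is the accounting in Sung and Yuen's proof of their Theorem 14. The reset in (B) is the one in their algorithm listings. The conventions are equivalent when $\phi$ never returns the parent, as for RLS, which flips one uniformly chosen bit.

A global maximum is always a local maximum. Hence a unimodal function has a unique optimum, and every other point has a strictly fitter neighbor. Fewer than $2^n$ improvements can occur, and each has probability at least $p_N$ per iteration of $\Phi_0$. Thus $0<E[T_0]<\infty$, and the ratio below is well defined.

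## 3 The Runtime Bound

THEOREM 1 (Sung and Yuen, 2011): *Let the neighborhood be spatially invariant with masses $p_1\ge\dots\ge p_N$, and let $f$ be unimodal with respect to $\phi$. Under either convention,*

$$
c\;\triangleq\;p_N+\sum_{i=1}^{N-1}\frac{p_i\,p_N}{p_i+p_N}\;\le\;\frac{E[T_{\mathrm m}]}{E[T_0]}\;\le\;1 .
$$

PROOF: Give both algorithms the same initial point and the same draws, and call each draw an iteration. No point of $\mathcal S$ is fitter than the current point, so $\Phi_0$ rejects every draw that $\Phi_{\mathrm m}$ discards. The algorithms therefore always share their current point. Divide the iterations $1,\dots,T_0$ into *stages*, each ending at an improvement. In a stage, $\Phi_{\mathrm m}$ makes one evaluation for each distinct neighbor drawn. *Mark* an iteration if it draws a neighbor that is not drawn again later in the same stage. Then $T_{\mathrm m}$ is the number of marked iterations. In particular, $T_{\mathrm m}\le T_0$.

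Fix $t\ge1$, and condition on any history before iteration $t$ for which the current point $x$ is not optimal, that is, $T_0\ge t$. Let $y_i$ be the neighbor of $x$ with mass $p_i$, and choose $k$ with $f(y_k)>f(x)$. Read the rest of the stage from an infinite sequence of independent draws from $x$. The stage ends at the first $y_k$ or earlier. So iteration $t$ is marked if it draws $y_k$. It is also marked if it draws some $y_i\ne y_k$ and the next draw lying in $\{y_i,y_k\}$ is $y_k$. Its conditional probability of being marked is therefore at least

$$
p_k+\sum_{i\ne k}p_i\,\frac{p_k}{p_i+p_k}\;=\;g(p_k),
\qquad\text{where}\quad
g(u)\triangleq\frac u2+\sum_{i=1}^{N}\frac{p_i\,u}{p_i+u}.
$$

Every term of $g$ increases with $u>0$, so $g(p_k)\ge g(p_N)=c$. Summing over $t$ gives

$$
E[T_{\mathrm m}]=\sum_{t\ge1}\Pr\{T_0\ge t\text{ and iteration }t\text{ is marked}\}
\;\ge\;c\sum_{t\ge1}\Pr\{T_0\ge t\}=c\,E[T_0].\qquad\square
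$$

COROLLARY 1: *Under the hypotheses of Theorem 1, if every mass equals $1/N$, then*

$$
\frac12<\frac12\left(1+\frac1N\right)\le\frac{E[T_{\mathrm m}]}{E[T_0]}\le1 .
$$

PROOF: Here $c=1/N+(N-1)/(2N)=(N+1)/(2N)$. □

Taking $\phi$ to be the one-bit flip, with $N=n$, gives Sung and Yuen's Theorem 9. In this case the reason for the factor one half is plain: after a neighbor is rejected, a fixed improving neighbor has an even chance of being drawn before the rejected one returns.

## 4 Discussion

### 4.1 Comparison with the Original Proof

Let $\mathcal K$ index the improving neighbors of the current point, and let $P$ be their total mass. The original proof has four steps.

1. It reduces the problem to a single stage, using the fact that the two algorithms have the same distribution of trajectories.
2. It computes the two expected costs of the stage, namely $1/P$ and $1+\sum_{j\notin\mathcal K}p_j/(p_j+P)$.
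3. It argues that their ratio decreases when an element is removed from $\mathcal K$, and repeats this until one element remains.
4. It minimizes over the remaining element.

In our proof, sharing the draws takes the place of step 1, and the monotonicity of $g$ is step 4. The two expectations of step 2 are replaced by one probability. Step 3 disappears, because further improving neighbors can only end a stage sooner, which cannot unmark iteration $t$.

Using last occurrences is what makes this possible. Given the past, the probability that a draw is the *first* occurrence of a neighbor in its stage can be as small as $p_N$, since all other neighbors may have been tried already. First occurrences must therefore be averaged over a whole stage. The probability of a *last* occurrence depends only on the current point, so it can be bounded one iteration at a time.

### 4.2 The Role of the Parent

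Let $n=2$ and $f(x)=x_1x_2$. Standard mutation flips each bit with probability $1/2$, so it draws each of the four points with probability $1/4$. From a nonoptimal point, $\Phi_0$ needs four evaluations on average.

Under (A), $\Phi_{\mathrm m}$ tries the four points in uniformly random order and needs $5/2$ evaluations on average. The ratio is $5/8$, which equals $c$ for four masses of $1/4$.

Under (B), it tries the other three points in uniformly random order and needs two evaluations on average. The ratio is $1/2$, which equals $c$ for three masses of $1/4$.

The lower bound is thus attained under both conventions. The example also shows that they cannot be mixed. If the parent were stored in advance and still counted as a neighbor, the bound would assert that $5/8\le1/2$. That reading of the original statement is false, and this is why Section 2 distinguishes the two conventions.

## 5 Conclusions

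We have proved the Sung–Yuen bound for (1+1) EAs with strict replacement and a spatially invariant neighborhood on unimodal functions. The runtime with memory equals the number of memoryless iterations that draw a neighbor for the last time in their stage. Each iteration before the optimum is reached has this property with probability at least $c$, and the bound follows by linearity of expectation.

## References

Carvalho Pinto, E., and Doerr, C. (2018). Towards a more practice-aware runtime analysis of evolutionary algorithms. arXiv:1812.00493.

Droste, S., Jansen, T., and Wegener, I. (2002). On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276(1–2):51–81.

Durrett, R. (2019). *Probability: Theory and examples*, 5th ed. Cambridge, UK: Cambridge University Press.

Glover, F., and Laguna, M. (1997). *Tabu search*. Dordrecht, The Netherlands: Kluwer Academic Publishers.

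Spitzer, F. (1964). *Principles of random walk*. Princeton, NJ: Van Nostrand.

Sung, C. W., and Yuen, S. Y. (2011). Analysis of (1+1) evolutionary algorithm and randomized local search with memory. *Evolutionary Computation*, 19(2):287–323.

Yuen, S. Y., and Chow, C. K. (2009). A genetic algorithm that adaptively mutates and never revisits. *IEEE Transactions on Evolutionary Computation*, 13(2):454–472.
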